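\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\Var}{Var}

\title{Optimality of Boundary Priors:\\ Minimax Prediction Without Amenability or Transitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction under worst-case Kullback-Leibler risk in models with a locally compact symmetry group. The right-invariant prior is known to be minimax when the group is amenable and acts transitively on the parameters. We remove both hypotheses by updating the right-invariant prior with one artificial observation in a boundary of the group. The minimax risk is the supremum of a concave information functional of the law of this observation. Under a compactness and finite-risk condition the supremum is attained, and the updated prior is exactly minimax. If the likelihood is positive, every other minimax procedure has translates that converge to this solution. As applications, we obtain minimax priors for non-elliptical affine families and for Gaussian process regression with unknown lengthscale. We also solve a model on free products of finite groups in closed form. There the right-invariant prior can miss the minimax risk by an arbitrarily large factor.
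\end{abstract}

\section{Introduction}
A Bayesian who has observed $x$, typically $n$ samples, predicts $y$, typically the next $m$ samples, by averaging the likelihood over a prior $\pi$ and conditioning:
\begin{equation}\label{eq:pred}
q_\pi(y\mid x)=\frac{p_\pi(x,y)}{p_\pi(x)},\qquad p_\pi(x,y)=\int p_\theta(x,y)\,\pi(d\theta),\qquad p_\pi(x)=\int p_\theta(x)\,\pi(d\theta).
\end{equation}
Any predictive procedure $q$, Bayesian or not, can be judged by its loss and its predictive risk,
\[
L(\theta,q,x)=D\big(P_\theta(\cdot\mid x)\,\|\,q(\cdot\mid x)\big),\qquad R(\theta,q)=\E_\theta L(\theta,q,X).
\]
Here $D(P\|Q)=\int\log(dP/dQ)\,dP$ if $P\ll Q$, and $D(P\|Q)=\infty$ otherwise. For a proper prior, \eqref{eq:pred} minimizes the average risk \cite{Ait}. We look for a possibly improper prior for which it is \emph{minimax}, meaning that its worst-case risk equals
\begin{equation}\label{eq:V}
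V=\inf_q\sup_\theta R(\theta,q).
\end{equation}

Suppose that the model is invariant under a group $G$ with right Haar measure $\mu_R$. In the simplest case, where the parameter is an element of $G$, our solution is a prior of the form
\begin{equation}\label{eq:poisson}
\pi_\xi(dg)\;\propto\;\frac{d(g\nu)}{d\nu}(\xi)\,\mu_R(dg).
\end{equation}
The point $\xi$ and the probability measure $\nu$ live on a compact space that depends only on $G$. When the derivative does not exist, the formula is read as a disintegration. For an amenable group the space is a single point, and \eqref{eq:poisson} is the right-invariant prior.

\subsection{Prior Work}
Komaki \cite{K02} showed that the right-invariant prior gives the best invariant procedure in simply transitive models; see also Eaton and Sudderth \cite{ES}. Liang and Barron \cite{LB} proved a Hunt-Stein theorem, by which one may restrict \eqref{eq:V} to invariant procedures if $G$ is amenable. Our starting point is the main theorem of Bolik and Hofmann \cite[Theorem 2.10]{BH}, which makes the combination of these results measure-theoretically precise. They assume a simply transitive action on the parameters, mutually equivalent laws, an orbit-regular (in particular almost free) action on the data, and a proper posterior. They conclude that the right-invariant prior is optimal among invariant procedures, and among all procedures if $G$ is amenable and the densities are continuous. Amenability is also assumed in the corresponding theorem for e-statistics \cite{PLHG}.

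For models with several orbits, Komaki \cite{K04} minimizes an average risk for a given prior on the orbits. Without any group structure, $V$ is a supremum of conditional mutual informations over proper priors \cite{K11,HJW,BG}. On a noncompact group such priors can escape to infinity, so this formula does not by itself supply a minimax prior.

The classical remedy for a non-amenable group is to pass to an amenable subgroup that is still transitive, as James and Stein \cite{JS} did with triangular matrices. Monod \cite{Mon} showed that every Gelfand pair has such a subgroup. In general there is none. We use instead the boundaries of Furstenberg \cite{Fur,Gla} and the idea of an amenable action, due to Zimmer \cite{Zim}. The mathematically closest work we know is that of Sayag and Shalom \cite{SS}. They minimize Furstenberg entropy over measures on a countable group, and for free groups they evaluate the infimum by a measure on the boundary. They do not consider decision problems. We are not aware of an earlier construction of minimax priors that covers all groups.

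\subsection{Adequacy of Assumptions}
Transitivity fails for a Gaussian process as soon as the lengthscale is unknown. For multivariate location-scale models, transitivity and amenability are typically incompatible. The \emph{affine family} of a density $f$ on $\R^d$ consists of the laws of $A\varepsilon+b$ with $\varepsilon\sim f$ and $(A,b)\in\Aff(d,\R)$. Independent component analysis with known source densities is an example.

\begin{prop}
If $d\geq2$ and only finitely many affine maps preserve the law of $\varepsilon$, then no closed amenable subgroup of $\Aff(d,\R)$ is transitive on the affine family.
\end{prop}
\begin{proof}
Let $S$ be the finite symmetry group. A transitive subgroup $H$ satisfies $HS=\Aff(d,\R)$, so it has finite index. Since $\Aff(d,\R)$ is not amenable, neither is $H$.
\end{proof}

\section{Main Result}
Our theorem contains \cite[Theorem 2.10]{BH}. It needs no amenability, transitivity, freeness or orbit regularity, and no continuity in the data. Its first three statements also do not need the laws to be mutually equivalent.

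\subsection{Mathematical Background}
Let $\X$ and $\Y$ be standard Borel spaces, and let $G$ be a second countable locally compact group. We assume a Borel action on $\X\times\Y$ of the form $g(x,y)=(gx,g_xy)$, and write $z=(x,y)$. Let $(P_\lambda)$ be a measurable family of laws on $\X\times\Y$, indexed by a standard Borel space $\Lambda$. The model is
\[
\Theta=G\times\Lambda,\qquad P_{(g,\lambda)}=gP_\lambda,\qquad h(g,\lambda)=(hg,\lambda).
\]
We abbreviate $(e,\lambda)$ to $\lambda$. Different parameters may give the same law, so stabilizers are allowed. Transitive models correspond to a one-point $\Lambda$.

\begin{description}
\item[(A1)] The laws $P_\theta$ are dominated by a $\sigma$-finite measure.
\end{description}
By the Halmos-Savage theorem \cite{HS}, some mixture $\eta=\sum_{j\geq1}2^{-j}P_{\theta_j}$ dominates the whole family. It follows that $g\eta\sim\eta$ for all $g$. Write $\eta(dx,dy)=\bar\eta(dx)\eta_x(dy)$. We fix jointly measurable densities $p_\theta(x,y)$, $p_\theta(x)$ and $p_\theta(y\mid x)$ with respect to $\eta$, $\bar\eta$ and $\eta_x$.
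\begin{description}
\item[(A2)] For each $\lambda$, $\int p_{(g,\lambda)}(x)\,\mu_R(dg)<\infty$ for $\bar\eta$-almost every $x$.
\item[(A3)] $\Lambda$ is a compact metric space, $\lambda\mapsto P_\lambda$ is continuous in total variation, and $\lambda\mapsto R(\lambda,q_0)$ is finite and continuous for some invariant procedure $q_0$.
\end{description}
We assume (A1) and (A2) throughout. Condition (A2) is the posterior propriety required in \cite{BH}. Condition (A3) serves only to show that a supremum is attained. In a transitive model it just says that some invariant procedure has finite risk.

A procedure is a kernel from $\X$ to $\Y$. We allow total mass less than one. This leaves $V$ unchanged, since adding the missing mass cannot increase the risk. The group acts on procedures by $(gq)(\cdot\mid gx)=g_x\,q(\cdot\mid x)$, and $q$ is invariant if $gq=q$ holds $\bar\eta$-a.e.\ for each $g$. Borel isomorphisms preserve $D$, so for each $g$, $\theta$ and $q$,
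\begin{equation}\label{eq:inv}
L(g\theta,gq,gx)=L(\theta,q,x)\quad P_\theta\text{-a.s.},\qquad R(g\theta,gq)=R(\theta,q).
\end{equation}

Let $\pi\neq0$ be a $\sigma$-finite prior with $p_\pi(x)<\infty$ a.e. A \emph{posterior predictive} for $\pi$ is a procedure given by \eqref{eq:pred} for almost every $x$ with $p_\pi(x)>0$. It is unique if $p_\pi(x)>0$ a.e., which is always the case when the laws of $X$ are mutually equivalent. Its translate by $g$ is a posterior predictive for $g\pi$.

\begin{defn}
A \textbf{flow} is a nonempty compact Hausdorff space with a jointly continuous action of $G$. An \textbf{affine flow} is a flow that is a convex subset of a locally convex space and on which $G$ acts by affine maps.
\end{defn}
Flows carry the $\sigma$-algebra generated by their continuous functions. The action is then jointly measurable, because $G$ is separable and metrizable.

We represent an absolutely continuous procedure $\psi(x,y)^2\eta_x(dy)$ by its root density $\psi$, an element of
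\[
\Psi=\Big\{\psi\in L^2(\eta):\ \psi\geq0,\ \int\psi(x,y)^2\,\eta_x(dy)\leq1\ \text{ for $\bar\eta$-a.e.\ }x\Big\}.
\]
The set $\Psi$ is given the weak topology. The next two lemmas are proved in Appendices \ref{app:space} and \ref{app:cutoff}.

\begin{lemma}\label{lem:space}
\begin{enumerate}
\item $\Psi$ is a metrizable affine flow. Every procedure has the same risk as its absolutely continuous part.
\item The set $\M\subset\Psi$ of minimax procedures is nonempty and is a metrizable affine flow.
\item $V=\sup_\pi\inf_q\int R(\theta,q)\,\pi(d\theta)$, with $\pi$ ranging over finitely supported probability measures.
\item Every measurable map from a measurable space $B$ to $\Psi$ is represented by a kernel from $B\times\X$ to $\Y$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:cutoff}
Given (A1), condition (A2) holds if and only if, after deleting an invariant null set from $\X$, there is a Borel function $c:\X\to(0,\infty)$ with
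\begin{equation}\label{eq:cutoff}
\int_Gc(gx)\,\mu_R(dg)=1\qquad\text{for all }x.
\end{equation}
\end{lemma}
We fix such a $c$. It is a measurable version of the cutoff functions used for proper actions \cite{Bou}, and it takes the place of a disintegration into orbits.

\subsection{Averaging Flows}
An amenable group has a fixed point in every affine flow. For other groups we ask for an equivariant family of points, in the spirit of \cite{Zim}.

\begin{defn}
A flow $B$ is \textbf{averaging} if the following holds for every probability measure $\sigma$ on $B$ and every metrizable affine flow $C$. There are an invariant measurable set $B_0$ with $\sigma(B_0)=1$ and a measurable map $\phi:B_0\to C$ such that $\phi(g\xi)=g\phi(\xi)$ for all $g\in G$ and $\xi\in B_0$.
\end{defn}

\begin{prop}\label{prop:avg}
(Sufficient conditions) Each of the following flows is averaging:
\begin{enumerate}
\item the Furstenberg boundary $\partial G$, which exists for every $G$;
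\item a compact quotient $G/H$ by a closed amenable subgroup, and in particular a point if $G$ is amenable;
\item a flow $B$ with Markov kernels $\kappa_j$ from $B$ to $G$ such that $\|\kappa_j(g\xi)-g\kappa_j(\xi)\|_{TV}\to0$ for all $g$ and $\xi$.
\end{enumerate}
\end{prop}
\begin{proof}
1. By Furstenberg's theorem, $\partial G$ admits a continuous equivariant map into every affine flow \cite[Chapter III]{Gla}.

2. The subgroup $H$ fixes some $u\in C$. Take $\phi(gH)=gu$.

3. A separating sequence of continuous affine functions embeds $C$ in $\ell^2$ as a norm-compact convex set. Fix $u\in C$ and put $\phi_j(\xi)=\int hu\,\kappa_j(\xi)(dh)$. Continuous affine maps commute with barycenters, so $\|\phi_j(g\xi)-g\phi_j(\xi)\|\to0$ for all $g$ and $\xi$. The sequence $(\phi_j)$ is bounded in $L^2(\sigma;\ell^2)$. By weak compactness and Mazur's lemma, there are finite convex combinations $\tilde\phi_j$ of $\phi_j,\phi_{j+1},\dots$ that converge $\sigma$-a.e. They still satisfy $\|\tilde\phi_j(g\xi)-g\tilde\phi_j(\xi)\|\to0$. Hence the set $B_0$ on which they converge is invariant, and their limit is equivariant.
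\end{proof}
The third case includes the Gromov boundary of a hyperbolic group \cite{Ada}.

\subsection{Boundary Priors}
Let $B$ be a flow and $\nu$ a probability measure on $B\times\Lambda$. Give $g$ the right-invariant prior, draw $(\zeta,\lambda)$ from $\nu$, and reveal the artificial observation $\xi=g\zeta$. The \emph{boundary prior} $\pi_\xi$ is the resulting posterior of $\theta=(g,\lambda)$. It is usually improper.

To define it precisely, fix a continuous $\rho>0$ with $\int\rho\,d\mu_R=1$, and let $g\sim\rho\mu_R$ independently of $(\zeta,\lambda)$. Let $\bar\nu$ be the law of $\xi$, and let $\pi_\xi$ be $\rho(g)^{-1}$ times the conditional law of $\theta$ given $\xi$. For measurable $F\geq0$ we then have
\begin{equation}\label{eq:prior}
\iint F(\theta,\xi)\,\pi_\xi(d\theta)\,\bar\nu(d\xi)=\iint F\big((g,\lambda),g\zeta\big)\,\mu_R(dg)\,\nu(d\zeta,d\lambda).
\end{equation}
A different $\rho$ only rescales almost every $\pi_\xi$. If $B$ is a point, then $\pi_\xi=\mu_R\otimes\nu$. If $\Lambda$ is a point, $B$ is metrizable and $\nu$ is quasi-invariant, we obtain \eqref{eq:poisson}.

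By \eqref{eq:cutoff} and \eqref{eq:prior},
\[
\mathbb{P}_\nu(d\xi,d\theta,dz)=c(x)\,P_\theta(dz)\,\pi_\xi(d\theta)\,\bar\nu(d\xi)
\]
is a probability measure. Its $(\xi,x)$-marginal has density $c(x)p_{\pi_\xi}(x)$ with respect to $\bar\nu\otimes\bar\eta$. Since $c>0$, it follows that $p_{\pi_\xi}(x)<\infty$ almost everywhere. Under $\mathbb{P}_\nu$, the law of $Y$ given $(\xi,\theta,X)$ is $P_\theta(\cdot\mid X)$, and its law given $(\xi,X)$ is $q_{\pi_\xi}(\cdot\mid X)$. We define the conditional mutual information
\[
I(\nu)=I(\theta;Y\mid\xi,X)=\E_\nu L(\theta,q_{\pi_\xi},X).
\]

Finally, a \emph{family} $k=(k_\xi)$ is a kernel from $B\times\X$ to $\Y$ of mass at most one. It is \emph{equivariant} if $k_{g\xi}=gk_\xi$ holds $\bar\eta$-a.e.\ for each $g$ and $\xi$. These are the invariant procedures of a statistician who also sees $\xi$. We write
\[
r(\nu,k)=\int R(\lambda,k_\zeta)\,\nu(d\zeta,d\lambda).
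\]

\subsection{Statement of the Theorem}
\begin{thm}\label{thm:main}
Assume (A1) and (A2), and let $B$ be a flow.
\begin{enumerate}
\item For each probability measure $\nu$ on $B\times\Lambda$, $I(\nu)$ is the minimum of $r(\nu,k)$ over equivariant families $k$. In particular, $I$ is concave and does not depend on $c$ or $\rho$. If $I(\nu)<\infty$, then $k$ is a minimizer if and only if $k_\xi$ is a posterior predictive for $\pi_\xi$ for $\bar\nu$-almost every $\xi$.
\end{enumerate}
Now let $B$ be averaging, for example $B=\partial G$.
\begin{enumerate}\setcounter{enumi}{1}
\item The minimax risk among all procedures is
\[
V=\sup_\nu I(\nu).
\]
\item Call $\nu$ \textbf{least favorable} if $I(\nu)=V<\infty$. Under (A3) such a $\nu$ exists. For any least favorable $\nu$ and $\bar\nu$-almost every $\xi$, the prior $\pi_\xi$ has a minimax posterior predictive, whose risk equals $V$ at $\pi_\xi$-almost every $\theta$.
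\item Let $\nu$ be least favorable, and suppose that $p_{\pi_\xi}(x)>0$ almost everywhere, as holds when the laws of $X$ are mutually equivalent. Then $\bar\nu$-almost every $\xi$ has the following property. For \textbf{every} minimax procedure $q$ there are $g_j\in G$ with
\[
\int\big\|(g_jq)(\cdot\mid x)-q_{\pi_\xi}(\cdot\mid x)\big\|_{TV}\,\bar\eta(dx)\to0.
\]
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Statement 1.} Let $k$ be any family. We apply \eqref{eq:prior}, then \eqref{eq:inv} for each fixed $(g,\zeta,\lambda)$, and then Tonelli's theorem. This gives
\begin{equation}\label{eq:unfold}
\E_\nu L(\theta,k_\xi,X)=\int\E_\lambda\Big[\int_Gc(gX)\,L(\lambda,g^{-1}k_{g\zeta},X)\,\mu_R(dg)\Big]\nu(d\zeta,d\lambda).
\end{equation}
If $k$ is equivariant, the right side equals $r(\nu,k)$ by \eqref{eq:cutoff}. The chain rule for $D$ splits the left side, because $q_{\pi_\xi}(\cdot\mid X)$ is the conditional law of $Y$ given $(\xi,X)$. Every equivariant $k$ therefore satisfies
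\begin{equation}\label{eq:pyth}
r(\nu,k)=I(\nu)+\E_\nu D\big(q_{\pi_\xi}(\cdot\mid X)\,\|\,k_\xi(\cdot\mid X)\big)
\end{equation}
in $[0,\infty]$. The last term vanishes exactly when almost every $k_\xi$ is a posterior predictive for $\pi_\xi$.

It remains to find an equivariant family with $r\leq I(\nu)$. Take $k_\xi=q_{\pi_\xi}$, set equal to $\eta_x$ where \eqref{eq:pred} is undefined, and put
\[
\tilde k_\zeta(\cdot\mid x)=\int_Gc(gx)\,(g^{-1}k_{g\zeta})(\cdot\mid x)\,\mu_R(dg).
\]
The substitution $g'=gh$ preserves $\mu_R$ and shows that $\tilde k_{h\zeta}(\cdot\mid hx)=h_x\tilde k_\zeta(\cdot\mid x)$. So $\tilde k$ is equivariant. Convexity of $D$ in its second argument and \eqref{eq:unfold} give $r(\nu,\tilde k)\leq I(\nu)$.

\medskip
\emph{Statement 2.} Given $\nu$, apply the averaging property to its $B$-marginal and to the affine flow $\M$. We obtain an equivariant map $B_0\to\M$. Since $B_0$ is invariant, also $\bar\nu(B_0)=1$. Extend the map by the zero kernel off $B_0$. By Lemma \ref{lem:space} this defines an equivariant family $k$ with $k_\zeta$ minimax for all $\zeta\in B_0$. Hence
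\begin{equation}\label{eq:sandwich}
I(\nu)\leq r(\nu,k)\leq V.
\end{equation}

Conversely, let $\pi$ be a finitely supported probability measure on $\Theta$. Fix $\xi_0\in B$, and let $\nu$ be the image of $\pi$ under $(g,\lambda)\mapsto(g^{-1}\xi_0,\lambda)$. By \eqref{eq:inv}, every equivariant $k$ satisfies
\[
r(\nu,k)=\int R(\lambda,g^{-1}k_{\xi_0})\,\pi(dg,d\lambda)=\int R(\theta,k_{\xi_0})\,\pi(d\theta).
\]
Statement 1 now gives $I(\nu)\geq\inf_q\int R(\theta,q)\,\pi(d\theta)$. Taking the supremum over $\pi$ and using Lemma \ref{lem:space}, we get $\sup_\nu I(\nu)\geq V$.

\medskip
\emph{Statement 3, minimaxity.} If $\nu$ is least favorable, both inequalities in \eqref{eq:sandwich} are equalities. By statement 1, the minimax procedure $k_\xi$ is then a posterior predictive for $\pi_\xi$ for almost every $\xi$. Moreover $R(\lambda,k_\zeta)=V$ for $\nu$-almost every $(\zeta,\lambda)$. For these points, $R((g,\lambda),k_{g\zeta})=V$ for all $g$. By \eqref{eq:prior}, for almost every $\xi$ we have $R(\theta,k_\xi)=V$ at $\pi_\xi$-almost every $\theta$. Mass can be missing from $k_\xi$ only where $p_{\pi_\xi}(x)=0$, and adding it there affects none of these conclusions.

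\medskip
\emph{Statement 3, existence.} Under (A3) we have $V\leq\max_\lambda R(\lambda,q_0)<\infty$, and the probability measures on $B\times\Lambda$ form a weak* compact set. It suffices to show that $I$ is upper semicontinuous. The constant family $q_0$ is equivariant. Equation \eqref{eq:pyth} and the variational formula $D(P\|Q)=\sup_f\{\int f\,dP+1-\int e^f\,dQ\}$ give
\begin{equation}\label{eq:usc}
I(\nu)=\int R(\lambda,q_0)\,d\nu-\sup_f\E_\nu f^\circ(\xi,Z),\qquad f^\circ(\xi,z)=f(\xi,z)+1-\int e^{f(\xi,x,y')}q_0(dy'\mid x),
\end{equation}
where $f$ is bounded and measurable. The first term is continuous in $\nu$.

Let $\mathcal F$ consist of those $f$ for which $\xi\mapsto f(\xi,\cdot)$ is continuous in the supremum norm. This vector space contains all products $a(\xi)b(z)$ with $a$ continuous and $b$ bounded and measurable. It is therefore dense in $L^1$ of any finite measure. It is also closed under truncation, so the supremum in \eqref{eq:usc} may be restricted to $\mathcal F$. Since $f\in\mathcal F$ implies $f^\circ\in\mathcal F$, we only need to show that $\nu\mapsto\E_\nu f$ is continuous for $f\in\mathcal F$. We have $\E_\nu f=\int\Phi\,d\nu$ with
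\[
\Phi(\zeta,\lambda)=\E_\lambda\int_Gc(gX)f(g\zeta,gZ)\,\mu_R(dg).
\]
In terms of the probability measure $\gamma_\lambda(dg)=\E_\lambda[c(gX)]\,\mu_R(dg)$,
\[
|\Phi(\zeta',\lambda')-\Phi(\zeta,\lambda)|\leq2\|f\|_\infty\|P_{\lambda'}-P_\lambda\|_{TV}+\int\|f(g\zeta',\cdot)-f(g\zeta,\cdot)\|_\infty\,\gamma_\lambda(dg).
\]
As $\zeta'\to\zeta$, the last integrand stays bounded and tends to zero uniformly on compact subsets of $G$. Since $\gamma_\lambda$ is tight, $\Phi$ is continuous. This proves upper semicontinuity.

\medskip
\emph{Statement 4.} For almost every $\xi$, the function $\psi_\xi=\sqrt{q_{\pi_\xi}}$ is an element of $\Psi$ of norm one. Let $S\subset\Psi$ be the support of its law under $\bar\nu$. We claim that $S$ lies in every nonempty closed invariant set $N\subset\M$.

The probability measures on $N$ form a metrizable affine flow. The averaging property therefore gives an equivariant map $\xi\mapsto\omega_\xi$ into it. The barycenters of the $\omega_\xi$ form an equivariant family with values in $\M$, so they satisfy \eqref{eq:sandwich} with equality. By statement 1 and uniqueness of the posterior predictive, the barycenter of $\omega_\xi$ is $\psi_\xi$ for almost every $\xi$. Thus
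\[
1=\|\psi_\xi\|^2=\int_N\langle\psi,\psi_\xi\rangle\,\omega_\xi(d\psi).
\]
Every $\psi\in N$ has norm at most one, so $\omega_\xi$ is the point mass at $\psi_\xi$. Hence $\psi_\xi\in N$ almost surely, which proves the claim.

Now fix $\xi$ with $\psi_\xi\in S$ and $\|\psi_\xi\|=1$. Let $q$ be minimax, and let $\psi\in\M$ represent its absolutely continuous part. The claim, applied to the orbit closure of $\psi$, gives $g_j\psi\to\psi_\xi$ weakly for some $g_j$. The limit has norm one, so the convergence holds in norm. Therefore $(g_j\psi)^2\to q_{\pi_\xi}$ in $L^1(\eta)$. The rest of $g_jq$ has average mass at most $1-\|g_j\psi\|^2$, which tends to zero.
\end{proof}

To recover \cite[Theorem 2.10]{BH}, let $B$ and $\Lambda$ be points. Constancy of the risk of invariant procedures is \eqref{eq:inv}, optimality among them is statement 1, and minimaxity for amenable $G$ is statement 2.\footnote{The groups in \cite{BH} are only assumed to be $\sigma$-compact. Because they act almost freely, their continuous unitary representation on the separable space $L^2(\bar\eta)$ is injective. They are therefore metrizable, and so second countable.} The theorem also measures what the right-invariant prior loses in any transitive model. If its posterior predictive $q_R$ has finite risk, then \eqref{eq:pyth} and statement 3 give
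\[
R(e,q_R)-V=\min_\nu\E_\nu D\big(q_{\pi_\xi}(\cdot\mid X)\,\|\,q_R(\cdot\mid X)\big).
\]

We do not have a closed form for the least favorable $\nu$ in general. It may depend on the likelihood and on the sample sizes, and Proposition \ref{prop:horizon} shows that dependence on the sample size cannot be avoided.

\section{Application to Affine Families}
Write an invertible matrix uniquely as $A=UO$, where $U$ is upper triangular with positive diagonal and $O$ is orthogonal.

\begin{coro}\label{cor:affine}
Let $f$ be a bounded density on $\R^d$ with $\int f(u)\log(1+|u|)\,du<\infty$. Suppose we observe $n>d$ independent samples from its affine family and predict the next $m$. There is a probability measure $w$ on $O(d)$ such that the prior
\begin{equation}\label{eq:affine}
\pi=\prod_{i=1}^dU_{ii}^{-i}\,dU\,db\,w(dO)
\end{equation}
has a minimax posterior predictive. One may take for $w$ the image under inversion of any maximizer of $I$ over the probability measures on $O(d)$.
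\end{coro}
\begin{proof}
Take $G=\Aff(d,\R)$ and a one-point $\Lambda$. Assumptions (A1) to (A3) are checked in Appendix \ref{app:affine}. The pairs $(U,b)$ form a closed solvable, hence amenable, subgroup $H$. Its right Haar measure is $\mu_H=\prod_iU_{ii}^{-i}dU\,db$ \cite[Section 3]{BH}. By the QR decomposition, $(Q,h)\mapsto Qh$ is a homeomorphism $O(d)\times H\to G$. So $B=G/H$ can be identified with $O(d)$, and it is averaging by Proposition \ref{prop:avg}.

For a Borel set $E\subset O(d)$, the measure $T\mapsto\mu_R(ET)$ on $H$ is right-invariant and finite on compact sets. Hence $\mu_R=\beta\otimes\mu_H$ in the coordinates $(Q,h)$, for some finite measure $\beta$. Let $\nu$ be least favorable. In \eqref{eq:prior} we substitute $g=Qh\zeta^{-1}$, which is allowed by right invariance and gives $\xi=Q$. It follows that $\pi_Q\propto Q\pi$ for almost every $Q$, where $\pi$ is \eqref{eq:affine} and $w$ is the law of $\zeta^{-1}$. By Theorem \ref{thm:main}, some $Q\pi$ has a minimax posterior predictive. Translating by $Q^{-1}$ completes the proof.
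\end{proof}

\subsection{Uniqueness}
Suppose that $f>0$. By statement 4, every minimax procedure has translates converging to $q_{Q\pi}$ for some $Q$. Translating once more, the same holds for every $Q\in O(d)$.

For the standard normal $f$, the factor $w$ has no effect on the predictions. The priors $Q\pi$ are then the right-invariant priors attached to the different bases of $\R^d$, which are the source of the non-uniqueness observed in \cite[Section 3.1]{BH}. In our terms, choosing a basis amounts to choosing the value of the artificial observation. The whole collection is canonical: it is the only minimal closed invariant set of minimax procedures.

This restricts the shape of any minimax procedure. Consider the normal family with $d=2$ and $m=1$. The procedures whose density depends on $y$ only through its sample Mahalanobis distance to the sample mean form a class that is invariant and closed under the convergence in statement 4. The formula in \cite[Appendix D]{BH} shows that $q_\pi$ is not in this class. So no member of the class is minimax, however its radial profile depends on the data.

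\section{Application to Gaussian Process Regression With Unknown Lengthscale}
Let $s_1,\dots,s_{n+m}\in\R^d$ be distinct sites, and let $F$ be the matrix with rows $(1,s_i^T)$. We observe the first $n$ coordinates $X$ of
\[
Z\sim\mathcal N(F\beta,\sigma^2K_\ell),\qquad(K_\ell)_{ij}=\exp\Big(-\frac{|s_i-s_j|^2}{2\ell^2}\Big),
\]
and predict the remaining coordinates $Y$. For known $\ell$, the prior $d\beta\,d\sigma/\sigma$ is minimax and gives a multivariate $t$ distribution \cite[Section 4]{BH}. We now let $\ell$ be unknown.

\begin{coro}
Let $\ell$ range over a compact interval $\Lambda\subset(0,\infty)$. Assume that no nonzero polynomial of degree at most two vanishes at all of $s_1,\dots,s_n$. Then there is a \textbf{finitely supported} probability measure $w$ on $\Lambda$ such that the posterior predictive for $\sigma^{-1}d\beta\,d\sigma\,w(d\ell)$ is minimax. This procedure is a finite mixture of multivariate $t$ distributions.
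\end{coro}
\begin{proof}
The group of maps $z\mapsto\sigma z+F\beta$ is solvable and has right Haar measure $d\beta\,d\sigma/\sigma$. We take $B$ to be a point. The assumption on the sites implies that $n>d+1$ and that the first $n$ rows of $F$ have full column rank. Integrating the Lebesgue density of $Z$ over the group gives a constant multiple of
\[
\det(K_\ell)^{-1/2}\det(F^TK_\ell^{-1}F)^{-1/2}\Big(\min_\beta(z-F\beta)^TK_\ell^{-1}(z-F\beta)\Big)^{-(n+m-d-1)/2}.
\]
The same formula holds for $X$, with the matrices restricted and $n$ in place of $n+m$. This proves (A2).

Let $|z^\perp|$ and $|x^\perp|$ be the Euclidean distances from the respective spaces of means. The eigenvalues of $K_\ell$ are bounded above and away from zero on $\Lambda$. For any probability measure $w$ on $\Lambda$, the posterior predictive $q_w$ therefore satisfies, up to constant factors,
\begin{equation}\label{eq:gp}
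q_w(y\mid x)\asymp\frac{|x^\perp|^{n-d-1}}{|z^\perp|^{n+m-d-1}}\leq|x^\perp|^{-m}.
\end{equation}
It is invariant, because left translation only rescales $\mu_R$. Let $\Sigma_\ell$ be the conditional covariance of $Y$ given $X$ under $\mathcal N(0,K_\ell)$. At any lengthscale $\ell\in(0,\infty)$, the risk of $q_w$ is
\[
r_w(\ell)=-\tfrac12\log\det(2\pi e\Sigma_\ell)-\int\log q_w\;d\mathcal N(0,K_\ell).
\]
By \eqref{eq:gp}, $\log q_w$ is integrable under every nondegenerate Gaussian law. So $\int e^{-z^T\Omega z/2}\log q_w\,dz$ is holomorphic in $\Omega$ where the real part of $\Omega$ is positive definite. Consequently $r_w$ is real analytic on $(0,\infty)$, and in particular (A3) holds. Theorem \ref{thm:main} gives a $w$ for which $q_w$ is minimax and $r_w=V$ holds $w$-almost everywhere.

We finish with the classical analyticity argument for discreteness of least favorable priors \cite{Gho}. It suffices to show that $r_w$ is not constant, since it then takes the value $V$ only finitely often on $\Lambda$. Say that $v\in\R^{n+m}$ annihilates a polynomial $u$ if $\sum_jv_ju(s_j)=0$. For a standard normal $\omega\in\R^d$ we have $v^TK_\ell v=\E|\sum_jv_je^{i\omega\cdot s_j/\ell}|^2$. If $v$ annihilates all polynomials of degree less than $t$, Taylor's theorem and dominated convergence give
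\[
\ell^{2t}\,v^TK_\ell v\to(t!)^{-2}\,\E\Big(\sum_jv_j(\omega\cdot s_j)^t\Big)^2\qquad(\ell\to\infty).
\]
The limit is positive unless $v$ also annihilates all polynomials of degree $t$.

By assumption, a quadratic polynomial is determined linearly by its values at the observed sites. Each $Y_j$ thus has a linear predictor whose error annihilates all quadratics, so $\Var(Y_j\mid X)=O(\ell^{-6})$. There is also a unit vector $v$, supported on the observed sites, that annihilates the affine functions but not all quadratics. Since $|X^\perp|\geq|v^TZ|$, we get $\E\log|X^\perp|\geq-2\log\ell-O(1)$. Hadamard's inequality and \eqref{eq:gp} now give
\[
r_w(\ell)\geq3m\log\ell-2m\log\ell-O(1)\to\infty.\qedhere
\]
\end{proof}

\section{Application to Free Products}
Let $G=H_1*\dots*H_J$ be a free product of $J\geq3$ finite groups of orders $h_i\geq2$. Fix probabilities $\alpha_i>0$ with sum one. Under the parameter $g\in G$, each sample independently equals the coset $gH_i$ with probability $\alpha_i$. We observe $n\geq1$ samples and predict $m\geq1$ more.

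If all $h_i=2$, the parameter is a vertex of an edge-colored regular tree, and each sample is an edge at that vertex. If in addition the $\alpha_i$ are distinct, every symmetry of the sampling model preserves the colors and so belongs to $G$. Since $G$ has no amenable subgroup of finite index, the subgroup method of James and Stein is not available.

\begin{coro}\label{cor:free}
Put $a_i=\alpha_i^n(1-\alpha_i^m)$. Let $s>0$ be the unique solution of $\sum_iu_i=1$, where
\[
t_i=e^{-s/a_i},\qquad u_i=\frac{(h_i-1)t_i}{1+(h_i-1)t_i}.
\]
The right-invariant prior has risk $\sum_ia_i\log h_i$, whereas
\begin{equation}\label{eq:freeV}
V=s+\sum_{i=1}^Ja_i\log\big(1+(h_i-1)t_i\big).
\end{equation}
This value is attained, with constant risk, by the priors \eqref{eq:poisson} of an explicit Markov measure $\nu$.
\end{coro}
\begin{proof}
As $s$ runs from $0$ to $\infty$, the sum $\sum_iu_i$ decreases strictly from $\sum_i(1-1/h_i)>1$ to $0$. So $s$ is well defined. Only finitely many parameters are compatible with any sample, which gives (A2).

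Let $\pi$ be a positive prior on $G$. Two cosets of different types share at most one element. A loss therefore occurs only if all $n$ observations equal the same $gH_i$ and some future sample differs. This event has probability $a_i$. On it, the predictive probability is the true one multiplied by $\pi(g)/\pi(gH_i)$. Hence
\begin{equation}\label{eq:freerisk}
R(g,q_\pi)=\sum_ia_i\log\frac{\pi(gH_i)}{\pi(g)}.
\end{equation}
For counting measure this is $\sum_ia_i\log h_i$.

Let $B$ be the flow of infinite reduced words $\zeta_1\zeta_2\cdots$. Each letter is a nontrivial element of some $H_i$, and consecutive letters have different types $i$. The uniform laws on the first $j$ prefixes of a word satisfy the third condition of Proposition \ref{prop:avg}, so $B$ is averaging.

Define $\nu$ as follows. The first letter has type $i$ with probability $u_i$. Type $i$ is followed by type $j\neq i$ with probability $u_j/(1-u_i)$. Given the types, the letters are independent and uniform. A cylinder with types $i_1,\dots,i_l$ then has mass $(1-u_{i_l})t_{i_1}\cdots t_{i_l}$. This is the Patterson-Sullivan measure for the word metric in which letters of type $i$ have length $1/a_i$. For $b\in H_i\setminus\{e\}$, comparing cylinders gives
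\[
\frac{d(b\nu)}{d\nu}(\zeta)=\begin{cases}t_i&\zeta_1\notin H_i,\\ t_i^{-1}&\zeta_1=b,\\ 1&\zeta_1\in H_i\setminus\{b\}.\end{cases}
\]
Let $\pi_\xi(g)$ be the locally constant version of $\frac{d(g\nu)}{d\nu}(\xi)$. The chain rule shows that $\pi_{h\xi}\propto h\pi_\xi$, and that $\pi_\xi(gb)/\pi_\xi(g)=\frac{d(b\nu)}{d\nu}(g^{-1}\xi)$.

Suppose that $g^{-1}\xi$ begins with a letter of type $j$. Then $\pi_\xi(gH_i)/\pi_\xi(g)$ equals $1+(h_i-1)t_i$ for $i\neq j$, and $t_j^{-1}(1+(h_j-1)t_j)$ for $i=j$. Since $-a_j\log t_j=s$ for every $j$, the risk \eqref{eq:freerisk} equals the right side of \eqref{eq:freeV} for all $g$ and $\xi$. This constant is thus an upper bound for $V$. The family $(q_{\pi_\xi})$ is equivariant, so by \eqref{eq:pyth} the constant equals $I(\nu)$. By statement 2 of Theorem \ref{thm:main}, it is also a lower bound.
\end{proof}

The equalization in this proof parallels the constancy criterion that Sayag and Shalom \cite{SS} use for entropy on free groups. If all $h_i=2$ and $\alpha_i=1/J$, the ratio of $V$ to the risk of the right-invariant prior is
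\[
\frac{\log(J-1)+J\log\frac{J}{J-1}}{J\log2}.
\]
It is approximately $0.918$, $0.469$ and $0.081$ for $J=3$, $10$ and $100$, and it tends to zero as $J\to\infty$.

\begin{prop}\label{prop:horizon}
If the $\alpha_i$ are not all equal, no prior has a minimax posterior predictive for both sample sizes $(n,m)$ and $(n+1,m)$.
\end{prop}
\begin{proof}
Suppose $\pi$ is such a prior. It is positive everywhere: otherwise some coset would contain both a zero and a positive weight, and the risk would be infinite. The computation before \eqref{eq:freerisk} shows that convergence of posterior predictives implies convergence of the ratios $\pi(g)/\pi(gH_i)$. By statement 4 at $(n,m)$, the ratios of suitable translates of $\pi$ converge to those of some $\pi_\xi$. By \eqref{eq:freerisk}, $\pi_\xi$ is then also minimax at $(n+1,m)$.

Mark the quantities for $(n+1,m)$ with a prime. By statement 4 again, the ratios of suitable translates of $\pi_\xi$ converge to those of some $\pi'_{\xi'}$. For every translate of $\pi_\xi$, the largest ratio in each coset of type $i$ is $1-u_i$. Hence $u_i=u_i'$, which means $s/a_i=s'/(\alpha_ia_i)$. So $\alpha_i=s'/s$ for all $i$, a contradiction.
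\end{proof}

\appendix
\section{The Space of Procedures}\label{app:space}
\begin{proof}[Proof of Lemma \ref{lem:space}]
1. The set $\Psi$ is convex and lies in the unit ball of the separable space $L^2(\eta)$. It is norm closed, by Fatou's lemma along an almost everywhere convergent subsequence. So it is weakly compact and metrizable. The singular part of $\bar\eta\otimes q$ is carried by an $\eta$-null set, and removing it changes no risk.

Let $U_gf(z)=f(g^{-1}z)\sqrt{\frac{d(g\eta)}{d\eta}(z)}$, and define $\bar U_g$ on $L^2(\bar\eta)$ in the same way. For a measurable action of a $\sigma$-compact locally compact group with a quasi-invariant measure and separable $L^2$ space, these unitary representations are strongly continuous \cite[Appendix A.6]{BHV}. They satisfy $(U_gf)^2\eta=g(f^2\eta)$ and $(\bar U_g^{-1}1)^2\bar\eta=g^{-1}\bar\eta$. The action on procedures is therefore
\[
g\psi=U_g\big(\psi\cdot\bar U_g^{-1}1\big),\qquad\text{so that}\qquad\langle g\psi,f\rangle=\big\langle\psi\cdot\bar U_g^{-1}1,\;U_g^{-1}f\big\rangle.
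\]
This is affine in $\psi$. For $h\in L^2(\bar\eta)$ and $\psi\in\Psi$ we have $\|\psi h\|\leq\|h\|$. Hence $\langle\psi h,f\rangle$ is norm continuous in $(h,f)$, uniformly in $\psi$. It is weakly continuous in $\psi$ for bounded $h$, and by approximation for all $h$. Joint continuity of the action follows.

2. With $u=\psi/\sqrt{p_\theta(y\mid x)}$, the risk is $R(\theta,\psi)=-2\,\E_\theta\log u$, and $\E_\theta u^2\leq1$. So the risk is convex in $\psi$, and the functions $\log^+u$ are uniformly integrable. Fatou's lemma, applied to the negative part of $\log u$ along almost everywhere convergent subsequences, shows that the risk is norm lower semicontinuous. By convexity it is weakly lower semicontinuous. The function $\sup_\theta R(\theta,\cdot)$ has the same two properties, and it is invariant by \eqref{eq:inv}. Its set of minimizers $\M$ is thus nonempty, compact, convex and invariant.

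3. The inequality $\geq$ is immediate. For the converse let $t<V$. Each $R(\theta,\cdot)$ is the supremum of its continuous affine minorants. By compactness there are finitely many minorants $a_i\leq R(\vartheta_i,\cdot)$, $i=1,\dots,N$, with $\max_ia_i>t$ on $\Psi$. The compact convex set $\{(a_i(\psi))_i:\psi\in\Psi\}$ is disjoint from $(-\infty,t]^N$. A separating hyperplane gives probabilities $w_i$ with $\sum_iw_ia_i>t$ on $\Psi$. The prior $\sum_iw_i\delta_{\vartheta_i}$ then has Bayes risk at least $t$.

4. The weak and norm Borel sets of $L^2(\eta)$ coincide. We can therefore approximate the given map uniformly within $2^{-j}$ in norm by measurable maps with countably many values in $\Psi$. These have jointly measurable versions. For each $\xi$ the versions converge $\eta$-a.e.\ to the given element of $\Psi$. Take their upper limit, and replace it by zero at those $(\xi,x)$ where its square has $\eta_x$-integral greater than one.
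\end{proof}

\section{Posterior Propriety}\label{app:cutoff}
\begin{proof}[Proof of Lemma \ref{lem:cutoff}]
Let $M_\lambda(x)$ be the integral in (A2). For measurable $f\geq0$, Tonelli's theorem gives
\[
\int fM_\lambda\,d\bar\eta=\E_\lambda\int_Gf(gX)\,\mu_R(dg).
\]
If $c$ exists, taking $f=c$ shows that $M_\lambda$ is finite almost everywhere.

Conversely, assume (A2), and let $\theta_j=(g_j,\lambda_j)$ be the parameters that define $\eta$. Put $f_j=1/(1+M_{\lambda_j})$ where $M_{\lambda_j}$ is finite, and $f_j=1$ elsewhere. The function $F_j(x)=\int f_j(gx)\,\mu_R(dg)$ is positive and constant on orbits. By the displayed identity it is finite $P_{\lambda_j}$-almost surely, and hence $P_{\theta_j}$-almost surely. So the least index $j(x)$ with $F_j(x)<\infty$ exists on an invariant set of full $\bar\eta$-measure, and it is constant on orbits. Take $c(x)=f_{j(x)}(x)/F_{j(x)}(x)$.
\end{proof}

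\section{Assumptions for Affine Families}\label{app:affine}
Lebesgue measure gives (A1). Outside an invariant null set, the matrix $M=(x_2-x_1,\dots,x_{d+1}-x_1)$ is invertible. The affine map $\tau(x)=(M,x_1)$ satisfies $\tau(gx)=g\tau(x)$. So $c=\rho\circ\tau$ satisfies \eqref{eq:cutoff}, and (A2) follows from Lemma \ref{lem:cutoff}.

For (A3), let $q_0$ predict the future samples independently, each by the image under $\tau(x)$ of the density proportional to $(1+|u|)^{-d-1}$. This procedure is invariant. Up to an additive constant, its risk per future sample at the identity is
\[
\E\Big[\log f(Y_1)+\log|\det M|+(d+1)\log\big(1+|M^{-1}(Y_1-X_1)|\big)\Big].
\]
We have $\|M^{-1}\|\leq\|M\|^{d-1}/|\det M|$. Since $f$ is bounded and has a logarithmic moment, it suffices to show that $\E\log^+(1/|\det M|)<\infty$.

Write $|\det M|=\delta_1\cdots\delta_d$, where $\delta_j$ is the distance from $X_{j+1}$ to the affine span of $X_1,\dots,X_j$. This span lies in a hyperplane. The points within distance $t$ of that hyperplane and within distance $t^{-1/d}$ of the origin form a set of volume $O(t^{1/d})$. Conditioning on $X_1,\dots,X_j$, we obtain
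\[
P(\delta_j<t)\leq Ct^{1/d}+P\big(|X_1|>t^{-1/d}\big).
\]
The right side is integrable against $dt/t$ on $(0,1)$. Hence $\E\log^+(1/\delta_j)<\infty$ for every $j$, which proves (A3).

\end{document}
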